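# A SHORT PROOF AND A CORRECTION OF THE RUTHERFORD–YAKOWITZ THEOREM ON REGRESSION ERROR INFERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rutherford and Yakowitz (1991) estimate the error distribution of kernel regression by drawing new responses from estimated conditional densities, and they state a rate of convergence for the standardized distribution functions. We show that the statement is false as printed, and give a short proof of a corrected version. The resampled estimator is centred at its own mean, and the expected numbers of points in the smoothing windows are required to grow. Under the original hypotheses with this addition we obtain an explicit rate. It is the announced rate when the design density is Lipschitz at the point of interest and the regression bandwidth has the order of the largest bandwidth. Beyond elementary inequalities, the proof uses only the Berry–Esseen theorem. We also quantify the effect of the original centring, and give further conditions under which the printed conclusion holds unchanged.

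*Key words and phrases:* Kernel regression, local bootstrap, Berry–Esseen theorem, error inference.

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$. Let $m_n(x)$ be the kernel estimator of

$$m(x)=E[Y\mid X=x]$$

at a fixed point $x$. Rutherford and Yakowitz (1991), cited below as RY, keep the design fixed, draw new responses from a kernel estimate of the conditional density, and recompute the estimator to obtain $m_n^*(x)$. Their Theorem 4.1 bounds the distance between the standardized laws of $m_n^*(x)-m_n(x)$ and $m_n(x)-m(x)$.

That theorem cannot be proved as printed. In Section 4 we show that the distance need not even tend to zero, although $X$ and $Y$ are independent normal variables and all the hypotheses hold. We therefore prove a corrected statement, Theorem 3.1, which keeps the original assumptions on the data and the kernels, in every dimension. It changes the centring, amends the rate in two places, and adds a growth condition on the bandwidths. Section 4 gives a reason for each change. In Section 3.3 we recover the printed conclusion itself for a Lipschitz design density and a restricted range of bandwidths.

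Like RY, we compare both laws with the normal law. The simplification is that a single lemma makes both comparisons, and its hypotheses concern one design point at a time. The third moments of the resampled responses are controlled because the resampling weights sum to one. Their variances are bounded below by pairing neighbouring observations. Hence Theorem 3.1 needs no consistency theorem for the conditional density or the variance, and no appeal to the lemma of Devroye and Wagner (1980) used by RY. It also dispenses with their smoothness assumption on the kernels and with the unbounded factor in their rate. We know of no other proof or correction of the theorem.

### 1.1 *Resampling and normal approximation*

Comparing a statistic and its bootstrap version through the Berry–Esseen theorem goes back to Singh (1981). Cao-Abad (1991) obtains rates for the wild bootstrap in kernel regression. The scheme of RY is a smoothed form of the local bootstrap studied by Shi (1991).

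### 1.2 *Centring*

The difficulty with the centre is well known for residual-based schemes. Härdle and Marron (1991) meet it by oversmoothing a pilot estimate. Cavaliere *et al.* (2025) express the bootstrap bias as a twice-smoothed minus a once-smoothed estimator, and account for its randomness in the limit. Our first counterexample is an instance of this phenomenon. Centring at the bootstrap mean and undersmoothing is also an established remedy (see Hall (1992)).

## 2. The procedure and the announced rate

Let $k$ and $k_A$ be probability densities on $\mathbb R^d$ and $\mathbb R$, both with mean zero. Let $a,b,c$ be positive bandwidths depending on $n$. With $0/0=0$, put

$$W_j(u,h)=\frac{k((u-X_j)/h)}{\sum_l k((u-X_l)/h)},\qquad B_i=W_i(x,b),\qquad A_{ij}=W_j(X_i,c).$$

The estimator and its resampled version are

$$m_n(x)=\sum_i B_iY_i,\qquad m_n^*(x)=\sum_iB_iY_i^*.$$

Given the data, the $Y_i^*$ are independent, with densities $\sum_jA_{ij}\,a^{-1}k_A((y-Y_j)/a)$. This is the construction (2.3)–(2.6) of RY. Write $P^*$, $E^*$ and $\operatorname{Var}^*$ for operations conditional on the data. Then

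$$Y_i^*=Y_{J_i}+aU_i,\qquad P^*[J_i=j]=A_{ij},\tag{2.1}$$

where the $U_i$ have density $k_A$, and all the $J_i$ and $U_i$ are independent under $P^*$. In particular,

$$\mu_n^*=E^*m_n^*(x)=\sum_j\tilde B_jY_j,\qquad \tilde B_j=\sum_iB_iA_{ij}.\tag{2.2}$$

Let $F_n$ and $\sigma_n$ be the distribution function and standard deviation of $m_n(x)-m(x)$, given the design $X_1,\dots,X_n$. Let $H_n$ and $\sigma_n^*$ be those of $m_n^*(x)-m_n(x)$, given the data. Let $H_n^0$ be the distribution function of $m_n^*(x)-\mu_n^*$, given the data. Both $H_n$ and $H_n^0$ can be computed from the observations. Define

$$D_n=\sup_y|H_n(\sigma_n^*y)-F_n(\sigma_ny)|,\qquad D_n^0=\sup_y|H_n^0(\sigma_n^*y)-F_n(\sigma_ny)|.$$

The assertion of RY is that, for every sequence $\tau(n)\uparrow\infty$,

$$D_n=O_p(\tau(n)q^*(n)),\tag{2.3}$$

where

$$q^*(n)=w+n^{1/2}w^{2+d/2}+(nw^d)^{-1/2},\qquad w=\max\{a,b,c\}.$$

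## 3. Convergence of the estimated error law

### 3.1 *Assumptions and notation*

*On the data:*

D.1 There are positive constants $v_0,\Gamma$ with $\operatorname{Var}(Y\mid X=u)>v_0$ and $E[|Y|^3\mid X=u]<\Gamma$ for all $u$ near $x$.

D.2 $X$ has a continuous density $f$, and $f(x)>0$.

D.3 The Hessian of $m$ exists and is bounded near $x$.

*On the kernels:*

K.1 Each of $k$ and $k_A$ vanishes outside the open unit ball, and lies between positive constants $C_1$ and $C_2$ inside it.

K.2 Both kernels have mean zero.

*On the bandwidths:*

B.1 $b$ and $c$ are $o(n^{-1/(4+d)})$, and $a=o(n^{-1/5})$.

B.2 $N=nb^d\to\infty$ and $M=nc^d\to\infty$.

All of these except B.2 are assumptions of RY. (They phrase D.2 in terms of the support of $f$, and divide by $f(x)$.) Their assumption K.3, that the kernels are twice continuously differentiable inside the ball, is not needed.

Throughout, $n$ is large enough that all the windows considered lie in the neighbourhoods of D.1 and D.3. The letter $C$ denotes constants that depend only on the law of $(X,Y)$, the point $x$ and the kernels. Put

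$$\omega=\sup_{|u-x|\le3b}|f(u)-f(x)|,\qquad S=\{i:|X_i-x|<b\},\qquad \nu=|S|,\qquad \kappa=C_1/C_2.$$

The count $\nu$ is binomial with mean asymptotic to $Vf(x)N$, where $V$ is the volume of the unit ball. By Chebyshev's inequality and K.1,

$$\nu/N\to Vf(x)\ \text{ in probability},\qquad \frac{\kappa}{\nu}\le B_i\le\frac1{\kappa\nu}\quad(i\in S).\tag{3.1}$$

### 3.2 *The corrected theorem and its proof*

**THEOREM 3.1.** *Assume* D.1–D.3, K.1, K.2, B.1 *and* B.2, *and put*

$$r(n)=b+N^{1/2}b(b+\omega)+N^{-1/2},\qquad \Delta_n=(\mu_n^*-m_n(x))/\sigma_n^*.$$

*Then, with $\Phi$ the standard normal distribution function,*

$$\sup_y|F_n(\sigma_ny)-\Phi(y)|=O_p(r(n)),\qquad \sup_y|H_n^0(\sigma_n^*y)-\Phi(y)|=O_p(N^{-1/2}).\tag{3.2}$$

*Consequently*

$$D_n^0=O_p(r(n))\tag{3.3}$$

*and*

$$D_n=2\Phi(|\Delta_n|/2)-1+O_p(r(n)).\tag{3.4}$$

*Remark.* Suppose $f$ is Lipschitz at $x$, so that $\omega=O(b)$. Then $r(n)\to0$, and $r(n)$ has the order of $q^*(n)$ with $b$ in place of $w$. If also $b\asymp w$, or more generally $N^{-1/2}=O(q^*(n))$, then $D_n^0=O_p(q^*(n))$. This is the rate in (2.3), without the factor $\tau(n)$.

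The proof rests on three lemmas and the Berry–Esseen theorem (Bhattacharya and Ranga Rao (1976), p. 104). The latter says that if $\xi_1,\dots,\xi_n$ are independent, have finite third moments, and have total variance $s^2>0$, then

$$\sup_y\Big|P\Big[\sum(\xi_i-E\xi_i)\le sy\Big]-\Phi(y)\Big|\le Cs^{-3}\sum E|\xi_i|^3\tag{3.5}$$

with an absolute constant $C$. We have used $E|\xi-E\xi|^3\le8E|\xi|^3$ to pass to uncentred moments.

**LEMMA 3.1.** *For each $n$, let $Z_1,\dots,Z_n$ be independent given a $\sigma$-field $\mathcal G$ that contains the design. Suppose there are $\delta>0$ and numbers $\epsilon_n\to0$ such that, for every $i$, on the event $\{i\in S\}$,*

$$E[|Z_i|^3\mid X_i]\le C,\qquad P[\operatorname{Var}(Z_i\mid\mathcal G)<\delta\mid X_i]\le\epsilon_n.\tag{3.6}$$

*Let $\mu$ and $s^2$ be the mean and variance of $\sum B_iZ_i$ given $\mathcal G$. Then $1/s=O_p(N^{1/2})$ and*

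$$\sup_y\Big|P\Big[\sum B_iZ_i-\mu\le sy\,\Big|\,\mathcal G\Big]-\Phi(y)\Big|=O_p(N^{-1/2}).$$

PROOF. The number of $i\in S$ with $\operatorname{Var}(Z_i\mid\mathcal G)<\delta$ has expectation at most $\epsilon_nE\nu=o(N)$. By Markov's inequality and (3.1), it is less than $\nu/2$ with probability tending to one. In that case $s^2\ge\kappa^2\delta/(2\nu)$, which gives the first assertion.

Likewise, $\sum_{i\in S}E[|Z_i|^3\mid\mathcal G]$ has expectation $O(N)$, so

$$\sum B_i^3E[|Z_i|^3\mid\mathcal G]=O_p(N^{-2}).$$

Now apply (3.5) conditionally on $\mathcal G$, with $\xi_i=B_iZ_i$. ∎

**LEMMA 3.2.** *Condition* (3.6) *holds for $Z_i=Y_i^*$, with $\mathcal G$ generated by the data.*

PROOF. Condition on the design and fix $i\in S$. Since $\sum_jA_{ij}=1$, (2.1) and D.1 bound the third absolute moment of $Y_i^*$ by $4(\Gamma+a^3)$.

Let $\nu_i$ be the number of indices $j$ with $|X_j-X_i|<c$, including $i$ itself. Each of them has $A_{ij}\ge\kappa/\nu_i$. Form $p=\lfloor\nu_i/2\rfloor$ disjoint pairs $\{j,l\}$ of these indices. For every real $t$ we have $(Y_j-t)^2+(Y_l-t)^2\ge(Y_j-Y_l)^2/2$. Hence, with $L=(8\Gamma/v_0)^2$,

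$$\operatorname{Var}^*Y_i^*\ \ge\ \min_t\sum_jA_{ij}(Y_j-t)^2\ \ge\ \frac{\kappa}{2\nu_i}\sum_{\text{pairs}}\min\{(Y_j-Y_l)^2,L\}.$$

The $p$ terms of the last sum are independent and lie in $[0,L]$. Because $\min\{z^2,L\}\ge z^2-|z|^3/\sqrt L$, each has mean at least $2v_0-8\Gamma/\sqrt L=v_0$. If $\nu_i\ge2$, then $p\ge\nu_i/3$, and by Chebyshev's inequality the sum falls below $pv_0/2$ with probability at most $C/p$. So, with $\delta=\kappa v_0/12$,

$$P[\operatorname{Var}^*Y_i^*<\delta\mid X_1,\dots,X_n]\le C/\nu_i.$$

This bound is trivial when $\nu_i=1$.

Given $X_i$ alone, $\nu_i-1$ is binomial with parameters $n-1$ and $\pi$, where $\pi\ge c^d/C$ by D.2. Therefore

$$E[1/\nu_i\mid X_i]=\frac{1-(1-\pi)^n}{n\pi}\le\frac CM,$$

and we may take $\epsilon_n=C/M$. ∎

The last lemma is the usual bias calculation. Write

$$\beta(u,h)=\sum_jW_j(u,h)(m(X_j)-m(u)),\qquad T_g=\frac1{nh^d}\sum_jg\Big(\frac{u-X_j}h\Big),$$

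and let $\|\cdot\|$ be the $L^2$ norm of a random variable. Theorem 3.1 needs only the case $(u,h)=(x,b)$; the general case is used in Section 3.3.

**LEMMA 3.3.** *Let $|u-x|\le2b$ and $n^{-1/d}\le h\le b$, and put $e(h)=(nh^d)^{-1/2}+\omega$. For every bounded measurable $g$ vanishing outside the unit ball,*

$$\Big\|T_g-f(x)\int g\Big\|\le Ce(h)\sup|g|.\tag{3.7}$$

*Moreover,*

$$\|\beta(u,h)\|\le Ch(e(h)+h).\tag{3.8}$$

*Both bounds also hold conditionally on $X_i=u$, for any one index $i$.*

PROOF. The mean of $T_g$ is $\int g(z)f(u-hz)\,dz$, and its variance is at most $C\sup g^2/(nh^d)$. Replacing one design point by $u$ changes $T_g$ by at most $2\sup|g|/(nh^d)$. This proves both forms of (3.7).

Put $R=\sum_jW_j(u,h)(u-X_j)/h$. Then $|R|\le1$, and Taylor's formula gives $|\beta(u,h)|\le Ch(|R|+h)$. With $g(z)=zk(z)$ we have $T_kR=T_g$, so

$$f(x)R=T_g+(f(x)-T_k)R.$$

Since $\int g=0$ and $\int k=1$, applying (3.7) coordinatewise gives $\|R\|\le Ce(h)$. ∎

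*Proof of Theorem 3.1.* Lemmas 3.1 and 3.2 give the second half of (3.2).

By D.1, Lemma 3.1 also applies to $Z_i=Y_i$, with $\mathcal G$ generated by the design. It yields

$$\sup_y|F_n(\sigma_ny)-\Phi(y-\beta(x,b)/\sigma_n)|=O_p(N^{-1/2})$$

and $1/\sigma_n=O_p(N^{1/2})$. By (3.8),

$$\beta(x,b)/\sigma_n=O_p\big(b+N^{1/2}b(b+\omega)\big).$$

As $\Phi$ is Lipschitz, the first half of (3.2) follows. The triangle inequality gives (3.3).

Finally, $H_n(\sigma_n^*y)=H_n^0(\sigma_n^*(y-\Delta_n))$, and $\sup_y|\Phi(y-t)-\Phi(y)|=2\Phi(|t|/2)-1$. Thus (3.2) gives (3.4). ∎

### 3.3 *The original centre*

By (3.4), the accuracy of the original centring is decided by $\Delta_n$. The following supplement, on which Theorem 3.1 does not depend, bounds $\Delta_n$ when $c\le b$. Put

$$\bar k(v)=\int k(v-(c/b)z)\,k(z)\,dz,\qquad \eta^2=\int(\bar k-k)^2.$$

Continuity of translation in $L^2$ shows that $\eta\to0$ if $c/b\to0$. If $k$ is Lipschitz inside the unit ball, then $\eta=O((c/b)^{1/2})$. Indeed, $\bar k-k$ is then bounded, and is $O(c/b)$ outside a shell of volume $O(c/b)$.

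**PROPOSITION 3.1.** *Under the hypotheses of Theorem* 3.1, *suppose $c\le b$, and put $e=M^{-1/2}+\omega$. Then*

$$\Delta_n=O_p\big(\eta+e+N^{1/2}c(e+c)\big).$$

*In particular, $D_n=O_p(q^*(n))$ if, in addition, $f$ is Lipschitz at $x$ and*

$$\eta+M^{-1/2}(1+cN^{1/2})=O(q^*(n)).\tag{3.9}$$

PROOF. By (2.2),

$$\mu_n^*-m_n(x)=\sum_iB_i\beta(X_i,c)+\sum_j(\tilde B_j-B_j)(Y_j-m(X_j)).$$

The first sum is $O_p(c(e+c))$, by (3.1) and the conditional form of (3.8). Given the design, the second has mean zero and variance at most $C\sum_j(\tilde B_j-B_j)^2$. Since $1/\sigma_n^*=O_p(N^{1/2})$, it suffices to prove

$$\sum_j(\tilde B_j-B_j)^2=O_p((e^2+\eta^2)/N).\tag{3.10}$$

Put

$$K_i=k\Big(\frac{x-X_i}b\Big),\qquad f_i=\frac1M\sum_lk\Big(\frac{X_i-X_l}c\Big),\qquad z_i=K_i(f(x)-f_i).$$

Then

$$f(x)\Big(\sum_iK_i\Big)(\tilde B_j-B_j)=\sum_iz_iA_{ij}+Q_j,\tag{3.11}$$

where

$$Q_j=\frac1M\sum_iK_i\,k\Big(\frac{X_i-X_j}c\Big)-f(x)K_j.$$

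For the first term of (3.11) we use a covering argument of the kind found in Stone (1977) and Devroye and Wagner (1980). Divide the ball of radius $c$ about $X_j$ into at most $C$ cells of diameter less than $c$. If a cell contains $p$ design points, each such $X_i$ has $A_{ij}\le1/(\kappa p)$. Hence $\sum_iA_{ij}\le C$, and the Cauchy–Schwarz inequality gives

$$\sum_j\Big(\sum_iz_iA_{ij}\Big)^2\le C\sum_{i,j}z_i^2A_{ij}=C\sum_iz_i^2.$$

By the conditional form of (3.7) with $g=k$, the last sum has expectation $O(Ne^2)$.

Next, $Q_j=0$ unless $|X_j-x|<2b$. Given $X_j=u$ in that ball, apply (3.7) with $h=c$ and $g(z)=k((x-u+cz)/b)\,k(-z)$. The integral of this function is $\bar k((x-u)/b)$, so

$$E[Q_j^2\mid X_j=u]\le Ce^2+C(\bar k-k)^2((x-u)/b).$$

Integrating over $u$ and summing over $j$ gives $E\sum_jQ_j^2=O(N(e^2+\eta^2))$.

Since $\sum_iK_i\ge C_1\nu$, (3.10) now follows from (3.11) and (3.1). The last assertion follows from (3.4), using $\omega=O(b)$, $c\le b\le w$ and $M\le N$. ∎

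*Remark.* Condition (3.9) holds, for instance, for $d=1$, the uniform kernel, $a=b=n^{-1/4}$ and $c=n^{-1/2}$.

## 4. Counterexamples

### 4.1 *The common setting*

Take $d=1$ and $x=0$, and let both kernels be uniform on $(-1,1)$. Thus $B_i=1/\nu$ for $i\in S$. Except in Example 3, $X$ is standard normal and $Y$ is independent of $X$. Every example satisfies all the hypotheses of RY, and the first three also satisfy B.2. We test (2.3) with $\tau(n)=\log n$.

### 4.2 *Example 1: the centre*

Let $Y$ be standard normal, $a=b=n^{-1/3}$ and $c=3b$. Then $q^*(n)$ and $r(n)$ have order $n^{-1/3}$.

Let $\nu'$ count the design points in $(-2b,2b)$, so that $\nu'/\nu\to2$ in probability. For $i\in S$, the window of radius $c$ about $X_i$ contains this interval. Hence $A_{ij}\le1/\nu'$ for $i\in S$, and $\tilde B_j\le1/\nu'$ for all $j$. Given the design, $\sqrt\nu(\mu_n^*-m_n(x))$ is therefore a centred normal variable with variance

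$$\nu\sum_j(\tilde B_j-B_j)^2\ge(1-\nu/\nu')^2=\tfrac14+o_p(1).$$

On the other hand, (2.1) gives $E[\nu\sigma_n^{*2}]\le1+a^2$, so $\sqrt\nu\,\sigma_n^*=O_p(1)$. It follows that $\Delta_n$ does not tend to zero in probability. By (3.4), neither does $D_n$. Thus (2.3) is false.

### 4.3 *Example 2: unequal bandwidths*

Let $Y=\pm1$ with equal probabilities, $b=n^{-1/2}$ and $a=c=n^{-1/3}$. Again $q^*(n)\asymp n^{-1/3}$.

Given the design, $m_n(x)$ is an average of $\nu$ independent signs. By Stirling's formula, $F_n$ has a jump of order $\nu^{-1/2}$. Both $H_n$ and $H_n^0$ are continuous when $\nu>0$. Hence, with probability tending to one, $D_n$ and $D_n^0$ exceed a fixed positive multiple of $N^{-1/2}=n^{-1/4}$. With either centre, the term $(nb^d)^{-1/2}$ cannot be replaced by $(nw^d)^{-1/2}$.

This example also refutes (2.3) if the laws are read as unconditional. Since $\nu$ is even with probability tending to $1/2$, the variable $m_n(x)$ has an atom of order $n^{-1/4}$ at zero. The variable $m_n^*(x)-m_n(x)$ has no atom outside the event $\{\nu=0\}$, whose probability is $\exp(-\Theta(n^{1/2}))$.

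### 4.4 *Example 3: a rough design density*

Let $f$ be a continuous density with $f(u)=\frac12+\operatorname{sgn}(u)|u|^{1/2}$ for $|u|\le\frac14$. Let $Y=X+Z$, with $Z$ standard normal and independent of $X$. Take $a=b=c=n^{-1/4}$, so that $q^*(n)\asymp n^{-1/8}$. For $\nu>0$,

$$F_n(\sigma_ny)=\Phi\Big(y-\nu^{-1/2}\sum_{i\in S}X_i\Big).$$

The sum has mean $\frac45nb^{5/2}=\frac45n^{3/8}$ and variance $O(nb^3)=O(n^{1/4})$, while $\nu/n^{3/4}\to1$ in probability. The shift therefore tends to $4/5$. By (3.2),

$$D_n^0\to2\Phi(2/5)-1>0\quad\text{in probability}.$$

So the term involving $\omega$ cannot be omitted from (3.3).

### 4.5 *Example 4: sparse windows*

If $nb^d$ does not tend to infinity, then along a subsequence the window defining $m_n(x)$ is empty with probability bounded away from zero. Some restriction on $c$ is needed as well. Let $Y=\pm1$ with equal probabilities, $a=n^{-2}$, $b=n^{-1/3}$ and $c=n^{-5/3}$. Then $q^*(n)\asymp n^{-1/3}$.

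Let $\Lambda$ count the pairs of distinct indices $\{i,j\}$ that meet $S$ and satisfy $|X_i-X_j|<c$. We have

$$E\Lambda\asymp n^2bc=1,\qquad E\Lambda^2\le E\Lambda+(E\Lambda)^2+O(n^3bc^2)=O(1).$$

By the second moment and Markov inequalities, there is an integer $\ell$ such that $P[1\le\Lambda\le\ell]$ is bounded away from zero. Given this event, the first counted pair has opposite responses with probability $1/2$.

When both events occur, $\sum_{i\in S}Y_{J_i}$ has at most $2\ell$ nonconstant terms under $P^*$. It takes at most $2\ell+1$ values, and its variance is at least $1/(\ell+1)$. It differs from $\nu m_n^*(x)$ by an independent term of size at most $1/n$. With either centre, the standardized resampling law thus puts mass at least $1/(2\ell+1)$ on an interval of length $O(1/n)$.

By the central limit theorem for signs, $F_n(\sigma_ny)\to\Phi(y)$ uniformly, in probability. Hence neither $D_n$ nor $D_n^0$ tends to zero in probability. We do not claim that B.2 is the weakest condition excluding this behaviour.

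### 4.6 *Comments on the examples*

The examples correspond, in order, to four steps in the argument of RY.

1. In the proof of their Lemma 4.3, the expression for the difference of the two centres has $m(X_i)$ in place of $Y_i$. The noise in that difference is lost.
2. Their Lemmas 4.2 and 4.3 contain $(nb^d)^{-1/2}$, whereas the theorem contains $(nw^d)^{-1/2}$, which may be much smaller.
3. The bias bound in their Lemma 4.2 uses more than continuity of $f$.
4. Their Lemma 4.3 applies the Berry–Esseen theorem without a lower bound on the resampling variances. Lemma 3.2 above supplies one under B.2.

## References

Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*, Wiley, New York.

Cao-Abad, R. (1991). Rate of convergence for the wild bootstrap in nonparametric regression, *Ann. Statist.*, **19**, 2226–2231.

Cavaliere, G., Gonçalves, S., Nielsen, M. Ø. and Zanelli, E. (2025). Improved inference for nonparametric regression and regression-discontinuity designs, arXiv:2512.00566.

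Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation, *Ann. Statist.*, **8**, 231–239.

Hall, P. (1992). On bootstrap confidence intervals in nonparametric regression, *Ann. Statist.*, **20**, 695–711.

Härdle, W. and Marron, J. S. (1991). Bootstrap simultaneous error bars for nonparametric regression, *Ann. Statist.*, **19**, 778–796.

Rutherford, B. and Yakowitz, S. (1991). Error inference for nonparametric regression, *Ann. Inst. Statist. Math.*, **43**, 115–129.

Shi, S. G. (1991). Local bootstrap, *Ann. Inst. Statist. Math.*, **43**, 667–676.

Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap, *Ann. Statist.*, **9**, 1187–1195.

Stone, C. J. (1977). Consistent nonparametric regression, *Ann. Statist.*, **5**, 595–620.
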